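\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ve}{\varepsilon}
\newcommand{\tp}{^{\top}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\sB}{\mathcal{B}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\fhat}{\widehat{f}}
\newcommand{\phat}{\widehat{p}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\bias}{\mathrm{bias}}

\title{Agnostic Log-Concave Density Estimation in Nearly Linear Time\\ by Learning the Metric}
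\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of learning a density on $\R^d$ that is close, in total variation, to a log-concave one. For every fixed $d$ and $\alpha>0$, we give an algorithm that uses $\tO\big(\ve^{-(d+4)/2}\big)$ samples, runs in time nearly linear in this number, and has error at most $(2+\alpha)\,\opt+\ve$, where $\opt$ is the error of the best log-concave density. Sample size and running time are optimal up to logarithmic factors, and the constant $2$ cannot be improved. To our knowledge, such guarantees were previously available only for $d=1$. The algorithm grows a partition of the space while learning, in each cell, a Mahalanobis metric from a gradient outer product matrix. This is a local version of an idea used by Kuzborskij and Cesa-Bianchi in online regression.
\end{abstract}

\section{Introduction}
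A density estimator receives $n$ independent draws from an unknown density $p$ on $\R^d$ and returns a density $\fhat$. We measure its error by the total variation distance $\tv(\fhat,p)=\frac12\|\fhat-p\|_1$. Structural assumptions on $p$ seldom hold exactly, so this error is compared with that of the best element of a reference class $\sF$. The estimator is \emph{agnostic with factor $c$} if, for every $p$ and with probability at least $0.9$,
\begin{equation}
\label{eq:agnostic}
\tv(\fhat,p)\le c\cdot\opt+\ve \qquad\text{where}\qquad \opt=\inf_{f\in\sF}\tv(f,p)~.
\end{equation}

Here $\sF$ is the class of log-concave densities, which includes the Gaussians and the uniform distribution on every convex body. The dimension is arbitrary but fixed. When computation is free, the number of samples needed to learn this class is of order (up to logarithmic factors)
\begin{equation}
\label{eq:samples}
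\ve^{-\frac{d+4}{2}}~,
\end{equation}
see~\cite{dks17,kdr19}. For $d=1$, this sample size suffices for an agnostic estimator that runs in nearly linear time~\cite{adls17}. Whether the same is true in higher dimension has been open since the first multivariate bounds of~\cite{dks17}. The two standard efficient estimators fall short. A regular histogram needs about $\ve^{-d}$ bins and $\ve^{-(d+2)}$ samples. Maximum likelihood is not agnostic for any $c$, and for $d\ge2$ its Hellinger guarantee requires about $\ve^{-(d+1)}$ samples.

We answer the question positively for every $d$. Our algorithm has sample size and expected running time both of order~\eqref{eq:samples}, up to logarithmic factors. For any fixed $\alpha>0$ and any log-concave $f$ with $\tv(p,f)\le\frac12-\alpha$, it satisfies
\begin{equation}
\label{eq:robust}
\tv(\fhat,f)\le(1+\alpha)\,\tv(p,f)+\ve
\end{equation}
with probability at least $0.9$, without knowing $\tv(p,f)$. This gives~\eqref{eq:agnostic} for every $c>2$. We also show that no $c<2$ is achievable, whatever the sample size. The output is piecewise log-affine, and need not be log-concave.

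Our starting point is the method of Kuzborskij and Cesa-Bianchi~\cite{kc17} for nonparametric regression. They predict with cells that are round in a Mahalanobis metric, learn that metric in phases from the gradient outer product matrix of the target, and count the cells through a determinant. The cells are then long in the directions along which the target hardly changes. For our problem a single metric is of no use. The uniform density on a ball, for example, has no preferred direction, yet it calls for thin cells tangent to the sphere. We therefore learn one metric per cell. Each cell computes the outer product matrix $\bG$ of the gradients of a kernel estimate, after subtracting a log-affine trend. If $\bG$ is large, the metric is stretched along its top eigenvector and the cell is cut across that direction.

The main work is to show that this greedy rule creates only about $\ve^{-d/2}$ cells. We prove that segments along which $\ln f$ is almost affine remain short in the learned metric. This step needs no separation between the eigenvalues of $\bG$. A volume argument, carried out on pairs of points and approximate subgradients, turns it into a bound on the number of cells. A second difficulty is that the data follow $p$ and not $f$, so some cells learn a wrong metric. We charge all their descendants to the local discrepancy between $p$ and $f$. This accounting loses logarithmic factors. A final refinement of each cell shrinks every term that carries such a factor, and leaves the constant $1+\alpha$ in~\eqref{eq:robust}.

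\section{Related works}
On the real line, agnostic learning of log-concave densities through piecewise polynomials was introduced in~\cite{cdss14a}. It was brought to nearly linear time in~\cite{adls17}, and factors arbitrarily close to $2$ were obtained in~\cite{turf22}. Our lower bound on the factor adapts a construction for histograms from~\cite{cdss14b}. In higher dimension, fast agnostic algorithms are known for histograms with axis-parallel bins~\cite{dls18}, but these need too many bins to reach~\eqref{eq:samples}.

For multivariate log-concave densities, Diakonikolas, Kane and Stewart~\cite{dks17} gave an agnostic estimator that uses $\tO(\ve^{-(d+5)/2})$ samples. Kur, Dagan and Rakhlin~\cite{kdr19} identified~\eqref{eq:samples} as the right order. Neither estimator is known to be efficiently computable. The maximum likelihood estimator has squared Hellinger risk $\tO(n^{-2/(d+1)})$ for $d\ge2$ \cite{ks16,kdr19}, and can be computed in polynomial time~\cite{axelrod19}. However, its mean is the sample mean~\cite{dss11}, so one outlier can ruin it. For the related problem of well-specified convex regression, Kur and Putterman~\cite{kp22} attain the minimax rate up to logarithms in time $n^{O(d)}$.

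Gradient outer products have been used to choose a global metric in~\cite{hjps01,trivedi14,kc17}. Greedy anisotropic refinement for a \emph{known} smooth convex function in the plane is analyzed in~\cite{cm12}. Our overlapping cells are those of a spill tree~\cite{liu04}. The sets $S_y$ of Section~\ref{sec:learning} are a functional form of Macbeath regions, the basic tool of economic cap coverings~\cite{bl88,am26,pafis26}. The idea of counting such regions through the volume product of a body and its polar appears in~\cite{afm12}, and we combine it with Minty's parametrization of monotone maps~\cite{minty62}.

\paragraph{Preliminaries and notation.}
We write $\sB(x,t)$ for the Euclidean ball and $\|v\|_{\bM}=\sqrt{v\tp\bM v}$. A nonnegative function $g$ is identified with the measure $g(A)=\int_A g$, and $\|\mu\|$ is the total mass of a measure $\mu$. The empirical measure of the sample is $\phat$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $d$ and $\alpha\in(0,\frac12)$. The notation $\tO(\cdot)$ also hides a power of $\ln(1/\ve)$ whose exponent depends on $d$. We assume that $\ve$ is small enough in terms of $d$ and $\alpha$, which only affects constants. Real arithmetic, exponentials, uniform random numbers and the diagonalization of a $d\times d$ matrix have unit cost.

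We use three standard facts.
\begin{itemize}
\item[(F1)] A convolution of log-concave densities is log-concave~\cite{prekopa73}.
\item[(F2)] A log-concave density with zero mean and identity covariance is at most $A_d\,e^{-\|x\|/A_d}$, where $A_d$ depends only on $d$ \cite{ks16}. It gives mass at most $t$ to any slab of width $t$ \cite{lv07}.
\item[(F3)] If a convex set has diameter at most $t'$ and $t\le t'$, then the points within distance $t$ of its boundary have volume $O\big(t\,t'^{\,d-1}\big)$.
\end{itemize}
Let $\ell=\lceil\ln(1/\ve)\rceil$. The parameters of the algorithm and of the analysis are
\begin{gather*}
r=2\sqrt d,\qquad R=6r,\qquad J=\ell^2,\qquad \Lambda=RJ^2,\qquad D=\ell^6,\\
\theta=D^{-2d-1},\qquad \xi=D^{-16d^2},\qquad \omega=\xi^{2d},\qquad L=\xi^{-d-3},\\
\tau=\ve^{1+d/2},\qquad \tau_0=\xi^{10d^2}\tau,\qquad n=\big\lceil L\ell^2/(\ve\tau_0)\big\rceil=\tO\big(\ve^{-(d+4)/2}\big)~.
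\end{gather*}
Only those on the last line are polynomial in $\ve$. Note that $\tau_0\le\theta\tau$.

A set is \emph{simple} if it has the form $P\setminus P'$, where $P$ and $P'$ are intersections of at most $L$ open or closed halfspaces. We fix an upper semicontinuous log-concave density $f$ with $\eta=\tv(p,f)\le\frac12-\alpha$, and work under the following conditions.
\begin{assumption}
\label{as:main}
(i) For some $A_0=O(1)$ and all $x$, $f(x)\le A_0e^{-\|x\|/A_0}$. (ii) For all simple sets $A$, $|\phat(A)-p(A)|\le\ve\,p(A)+\tau_0$.
\end{assumption}
\begin{lemma}[Preprocessing]
\label{lem:pre}
From $\ell$ additional samples one can compute, in time $\tO(1)$, an affine change of coordinates after which Assumption~\ref{as:main} holds with probability at least $0.98$.
\end{lemma}
The procedure is described in Appendix~\ref{app:pre}. Since $p$ is a density, condition (ii) extends to any set lying between the interior and the closure of a simple polytope. Hence, when we partition a polytope, boundaries may be assigned arbitrarily.

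We collect all sources of error in one measure $\nu$, which is used only in the analysis. Let $K=\{f\ge\ve\}$, a convex subset of $\sB(0,O(\ell))$, and define
\[
\delta(x)=\min\Big\{1,\frac{\ve}{\mathrm{dist}(x,\R^d\setminus K)}\Big\}~,\qquad \nu=|p-f|+\ve p+\delta f~.
\]
Thus $\delta=1$ outside $K$, and the sets $\{\delta<t\}$ are convex. By (i), $f(\R^d\setminus K)=O(\ve\ell^d)$. By (F3), $\vol\{x\in K:\delta(x)>t\}=O(\ve\ell^{d-1}/t)$ for $t\in[\ve,1]$, so $\int_K\delta=O(\ve\ell^d)$. Therefore
\begin{equation}
\label{eq:nu}
\ve\le\|\nu\|\le2\eta+O(\ve\ell^d)\qquad\text{and}\qquad|\phat(A)-f(A)|\le\nu(A)+\tau_0\quad\text{for all simple $A$.}
\end{equation}

\section{Density estimation on a cell with a fixed metric}
\label{sec:fixed}
In this section a cell and its metric are given. We define the gradient outer product matrix of the cell, and show that it controls the error of a simple estimator (Algorithm~\ref{alg:cell}).

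\begin{definition}[Nodes, Cells and Windows]
A node of depth $j\in\{0,\dots,J\}$ is a list of pairs $(a_i,o_i)\in\R^d\times\R$, $i=1,\dots,d+j$, whose first $d$ entries are $(e_1,0),\dots,(e_d,0)$. It defines
\[
\bM=\sum_{i}a_ia_i\tp\qquad\text{and}\qquad P(t)=\big\{x:\ |a_i\tp x-o_i|\le\Lambda+t\ \text{ for all }i\big\}~.
\]
Its cell is $C=P(0)$, which we require to have positive volume. Its inner window is $W^-=P\big((J-j)R\big)$, and its window is $W=P\big((J-j+1)R\big)$.
\end{definition}
The \emph{local coordinates} of a node are $x\mapsto\bM^{1/2}x$. Densities are transformed with the Jacobian, so that masses do not change. For the rest of this section we work in these coordinates. Since $|a_i\tp v|\le\|v\|_{\bM}$, the set $P(t+t')$ contains all points within distance $t'$ of $P(t)$. Also, $W$ has diameter at most $2\big(\Lambda+(J+1)R\big)\sqrt{d+J}\le D$.

Let $W'=P\big((J-j+1)R-r\big)$, and let $Z$ be its intersection with the cubic lattice of spacing $1/(4\sqrt dD^2)$. Then $|Z|=O(D^{3d})$, and $\sB(z,r)\subseteq W$ for all $z\in Z$. Every $x\in W'$ is within distance $1/D$ of $Z$. Indeed, $W'$ contains a unit ball, and shrinking that ball towards $x$ by the factor $1/(2D^2)$ gives a subset of $W'$ that contains a lattice point.

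Let $Q=[-\frac12,\frac12]^d$. Our kernel is the quadratic B-spline $k=1_Q*1_Q*1_Q$. It is even, log-concave, continuously differentiable, supported in $\sB(0,r)$, and at least $2^{-d}$ on $Q$. Moreover, $k$ is an average of indicators of cubes $x+Q$ with $\|x\|_\infty\le1$, and each $\partial_ik$ is a difference of two such averages.

The node computes the kernel estimate $q=\phat*k$ and its gradient on $Z$. Let $z_0$ maximize $q$ over $Z$ and let $m=q(z_0)$. Let $\beta$ be the projection of $\nabla q(z_0)/m$ onto $\sB(0,1/D)$, with $\beta=0$ if $m=0$. The \emph{trend} of the node is $\psi(x)=e^{\beta\tp(x-z_0)}$, which lies in $[1/e,e]$ on $W$. The \emph{gradient outer product matrix} of the node is
\begin{equation}
\label{eq:G}
\bG=\sum_{z\in Z}w_zw_z\tp\qquad\text{where}\qquad w_z=\nabla q(z)-q(z)\beta~.
\end{equation}
We denote its largest eigenvalue by $\Delta^2$, so that $\max_z\|w_z\|\le\Delta\le\sqrt{|Z|}\max_z\|w_z\|$.

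\begin{algorithm}[t]
\caption{Estimation on a cell}
\label{alg:cell}
\begin{algorithmic}[1]
\Require A node with cell $C$ and trend $\psi$.
\State Start a list of affine coordinate systems with the local one, its origin moved to $z_0$.
\For{$\xi^{-d-2}$ rounds, provided $C$ contains a sample point,}
\State Draw $x_0,\dots,x_d$ independently and uniformly from the sample points in $C$.
\State If they are affinely independent, add the system with origin $x_0$ and basis $(x_i-x_0)_{i=1}^d$.
\EndFor
\State In each system, cut $C$ by all hyperplanes on which a coordinate is a multiple of $\omega$ in $[-1/\omega,1/\omega]$.
\State On each resulting piece $A$, set $\fhat=\phat(A)\,\psi\big/\psi(A)$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:cell} is a histogram relative to the trend, with polylogarithmically many pieces. The analysis (deferred to Appendix~\ref{app:fixed}) distinguishes two situations. If $\Delta$ and $\nu(W)$ are small compared with $m$, then log-concavity forces $f$ to be uniformly close to a multiple of $\psi$, and the first grid removes most of what is left. Otherwise, the mass of the cell is itself bounded in terms of $\Delta$ and $\nu(W)$. That mass may sit on a very thin set, and the random coordinate systems serve to find it.

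\begin{theorem}[Error with Fixed Metric]
\label{thm:fixed}
Under Assumption~\ref{as:main}, for any node, the output of Algorithm~\ref{alg:cell} has mass $\phat(C)$ and satisfies
\[
\E\Big[\Big(\int_C|\fhat-f|-\nu(C)\Big)_+\Big]=O\Big(\xi D^{d+2}\big(\Delta+\nu(W)+\tau\big)\Big)~,
\]
where the expectation is over the draws made by the algorithm.
\end{theorem}

The next two lemmas say that $\Delta$ measures the distance of $f$ from a slowly varying log-affine function. Let $F=f*k$, which is log-concave by (F1), and let
\[
\zeta=r\big(\nu(W)+\tau_0\big)\qquad\text{and}\qquad s=\Delta+2\zeta~.
\]
By~\eqref{eq:nu} and the properties of $k$, for all $z\in Z$,
\begin{equation}
\label{eq:qF}
|q(z)-F(z)|\le\zeta,\qquad\|\nabla q(z)-\nabla F(z)\|\le\zeta,\qquad\|\nabla F(z)-F(z)\beta\|\le s~.
\end{equation}
We call the node \emph{flat} if $s\le m/D^2$. In that case we set $\sigma=s/m$ and let $h$ be the multiple of $\psi$ such that $h*k=m\psi$. Otherwise we set $h=0$.

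\begin{lemma}[Small $\bG$ implies closeness to the trend]
\label{lem:flat}
At a flat node, for all $z\in Z$,
\[
F(z)\ge\frac m4~,\qquad\|\nabla\ln F(z)-\beta\|\le4\sigma~,\qquad\Big|\ln\frac{F(z)}{m\psi(z)}\Big|\le5\sigma D~.
\]
Moreover, $\ln(f/h)\ge-5\sigma D$ within distance $3r$ of $W^-$, and $\ln(f/h)\le15\sigma D$ on $W^-$. At every node, flat or not, $\int_{W^-}|f-h|=O(D^{d+2}s)$.
\end{lemma}

\begin{lemma}[Closeness to any trend implies small $\bG$]
\label{lem:stable}
If $g(x)=c\,e^{\beta'^{\top}x}$ with $c\ge0$ and $\|\beta'\|\le1/D$, then
\[
4\theta\Delta\le\int_W|f-g|+\nu(W)+\tau_0~.
\]
\end{lemma}

\section{Partitioning while learning the metric}
\label{sec:learning}
We now let the data choose the cells and their metrics. Algorithm~\ref{alg:tree} starts from the node of depth $0$, whose metric is Euclidean, and each level of its tree is one phase of metric learning. A split replaces $\bM$ with $\bM+aa\tp$, where $a\tp\bM^{-1}a=1$, so the determinant doubles. The cells of the children partition the cell of their parent, and their windows lie in its inner window. A node has at most $D$ children, because $a\tp x$ varies by at most $D$ on its cell.

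\begin{algorithm}[t]
\caption{Density estimation while learning the metric}
\label{alg:tree}
\begin{algorithmic}[1]
\State Change coordinates as in Lemma~\ref{lem:pre}, draw $n$ samples, and create the node of depth $0$.
\While{some node is unprocessed}
\State Compute its matrix $\bG$ from the sample points in its window.
\If{$\Delta\le\tau$ or the depth is $J$}
\State Define $\fhat$ on its cell by Algorithm~\ref{alg:cell}. \Comment{Leaf}
\Else
\State $a\gets\bM^{1/2}u$, where $u$ is a unit top eigenvector of $\bG$. \Comment{Learn the metric}
\State Draw $o$ uniformly from $[0,2\Lambda)$.
\State For each integer $i$, append $(a,o+2\Lambda i)$ to the list to form a child. \Comment{Split}
\State Keep the children whose cells have positive volume.
\EndIf
\EndWhile
\State Spread the empirical mass outside the root cell uniformly on a unit cube outside that cell.
\end{algorithmic}
\end{algorithm}

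From now on we condition on a sample for which Assumption~\ref{as:main} holds, and expectations refer to the randomness of the algorithm. Subscripts indicate the node to which a quantity belongs. The random offsets ensure that windows overlap little, wherever the discrepancy between $p$ and $f$ is located.

\begin{lemma}[Overlap bound]
\label{lem:overlap}
Condition on the offsets that led to a node $b$, and let $\mu$ be a finite measure that is then fixed. Summing over the subtree rooted at $b$, we have $\E\sum_c\mu(W_c)\le e(J+1)\,\mu(W_b)$.
\end{lemma}
\begin{proof}
Fix a point $x$ in the window of a split node. It can lie in the window of the $i$-th child only if $|a\tp x-o-2\Lambda i|\le\Lambda+JR$. The expected number of such $i$ is $1+JR/\Lambda=1+1/J$. So on each level of the subtree, a point of $W_b$ lies in at most $(1+1/J)^J\le e$ windows in expectation. Sum over levels and integrate with respect to $\mu$.
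\end{proof}

For $y$ such that $\delta(y)<1$, the directions along which $\ln f$ is almost affine form the set
\[
S_y=\big\{v:\ f(y+v)\,f(y-v)\ge e^{-2\delta(y)}f(y)^2\big\}~.
\]
Since $f(y)\ge\ve$, Assumption~\ref{as:main}(i) implies that, in the coordinates of the root,
\begin{equation}
\label{eq:range}
\ln\frac{\sup f}{f(y\pm v)}=O(\ell)\qquad\text{and}\qquad\|y\pm v\|=O(\ell)\qquad\text{for all }v\in S_y~.
\end{equation}
The next lemma is our packing bound: there is room for only about $\ve^{-d/2}$ disjoint sets of the form $y+S_y$.

\begin{lemma}[Packing bound]
\label{lem:packing}
There is a measure $\pi$, depending only on $f$ and $\ve$, with $\|\pi\|=O\big(\ell^{2d+1}\ve^{-d/2}\big)$ and such that $\pi(y+\lambda S_y)=\Omega(\lambda^d)$ whenever $\delta(y)<1$ and $0<\lambda\le1$.
\end{lemma}

Call a split node \emph{reliable} if $\nu(W)\le\theta\Delta$. The update made at a reliable node hardly lengthens the vectors of $S_y$.

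\begin{lemma}[Affine directions stay short]
\label{lem:short}
Let $a$ be the vector chosen at a reliable node. If $y\in W^-$, $\delta(y)<1$ and $v\in S_y$, then
\[
|a\tp v|\le D^{2d+3}+\frac{\|v\|_{\bM}}{J}~.
\]
\end{lemma}
Both lemmas are proved in Appendix~\ref{app:learning}.

\begin{theorem}
\label{thm:main}
For every density $p$, Algorithm~\ref{alg:tree} uses $\tO\big(\ve^{-(d+4)/2}\big)$ samples and expected time, and returns a density $\fhat$ that can be evaluated at any point in time $\tO(1)$. If $f$ is log-concave and $\tv(p,f)\le\frac12-\alpha$, then with probability at least $0.9$
\[
\tv(\fhat,f)\le(1+\alpha)\,\tv(p,f)+O(\ve\ell^d)~.
\]
Consequently, for every $c>2$, the guarantee~\eqref{eq:agnostic} is achieved with $\tO\big(\ve^{-(d+4)/2}\big)$ samples and expected time.
\end{theorem}
Running the algorithm with $\ve/\ell^{d+1}$ in place of $\ve$ gives~\eqref{eq:robust}.

\begin{proof}
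We first bound the size of the tree. Call a node \emph{sound} if it and all its ancestors are reliable.

\emph{Sound nodes.} Let $b$ be a sound node with parent $b'$. There is $y\in W_b$ with $\delta(y)<1$. Otherwise $f(W_b)\le\nu(W_b)$, and Lemma~\ref{lem:stable} with $g=0$ would give $4\theta\Delta_b\le2\theta\Delta_b+\theta\tau$, contradicting $\Delta_b>\tau$. This $y$ lies in the inner window of every proper ancestor of $b$. Fix $v\in S_y$. At each of these ancestors, Lemma~\ref{lem:short} gives
\[
\|v\|_{\bM+aa\tp}\le\|v\|_{\bM}+|a\tp v|\le\Big(1+\frac1J\Big)\|v\|_{\bM}+D^{2d+3}~.
\]
At the root $\|v\|=O(\ell)$ by~\eqref{eq:range}. Hence $\|v\|_{\bM_{b'}}\le e\big(O(\ell)+JD^{2d+3}\big)\le D^{2d+4}$. It follows that $y+D^{-2d-4}S_y\subseteq W_{b'}$, and by Lemma~\ref{lem:packing}
\[
\pi(W_{b'})=\Omega\big(D^{-d(2d+4)}\big)~.
\]
Each parent has at most $D$ children. By Lemma~\ref{lem:overlap} with $\mu=\pi$, the expected number of sound nodes is therefore at most
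\begin{equation}
\label{eq:sound}
1+O\big(D^{1+d(2d+4)}J\,\|\pi\|\big)\le D^{8d^2}\ve^{-d/2}\le D^{8d^2}\frac{\|\nu\|}{\tau}~.
\end{equation}

\emph{Other split nodes.} Every split node that is not sound lies in the subtree of an unreliable split node $b$ whose proper ancestors are all reliable. For such a $b$ we have $\nu(W_b)>\theta\Delta_b>\theta\tau$, and so $s_b=O\big(\nu(W_b)/\theta\big)$. Consider the measure $\mu_b=\big(\nu+|f-h_b|\big)1_{W_b^-}$, which does not depend on the offsets drawn at $b$ or below. By Lemma~\ref{lem:flat},
\[
\|\mu_b\|=O\big(D^{d+2}\nu(W_b)/\theta\big)~.
\]
Let $c$ be a proper descendant of $b$ that is split. Since $\bM_c\succeq\bM_b$, the function $h_b$ still has the form required by Lemma~\ref{lem:stable} in the local coordinates of $c$. As $W_c\subseteq W_b^-$, that lemma gives $4\theta\tau<\mu_b(W_c)+\theta\tau$, so $\mu_b(W_c)>\theta\tau$. By Lemma~\ref{lem:overlap}, the conditional expected number of split nodes in the subtree of $b$ is at most
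\[
1+\frac{e(J+1)\|\mu_b\|}{\theta\tau}=O\Big(\frac{JD^{d+2}}{\theta^2}\Big)\frac{\nu(W_b)}{\tau}~.
\]
We sum over $b$ and apply Lemma~\ref{lem:overlap} at the root with $\mu=\nu$. The expected number of split nodes that are not sound is then $O(J^2D^{5d+4})\|\nu\|/\tau\le D^{10d^2}\|\nu\|/\tau$. Together with~\eqref{eq:sound}, this shows that the total number $N$ of nodes satisfies
\begin{equation}
\label{eq:size}
\tau\,\E N\le D^{12d^2}\|\nu\|~.
\end{equation}

\emph{Error.} The leaf cells and the complement of the root cell partition $\R^d$. The function $\fhat$ gives mass $\phat(C)$ to each part $C$, so it is a density. Define the excess of a part as $\big(\int_C|\fhat-f|-\nu(C)\big)_+$ and let $X$ be the sum of the excesses. Then $\|\fhat-f\|_1\le\|\nu\|+X$.

By~\eqref{eq:nu}, every part satisfies $\int_C|\fhat-f|\le\phat(C)+f(C)\le\nu(C)+\tau_0+2f(C)$. A leaf of depth $J$ has $\det\bM=2^J$, hence volume $O(D^d2^{-J/2})$, hence $f(C)\le\tau_0$. The complement of the root cell also has $f$-mass at most $\tau_0$, because $\Lambda\ge\ell^4$. Each of these parts therefore has excess at most $3\tau_0$. Every other leaf has $\Delta\le\tau$, and we apply Theorem~\ref{thm:fixed} to it. Using~\eqref{eq:size} and Lemma~\ref{lem:overlap},
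\[
\E X=O\big(\xi D^{d+2}\big)\,\E\Big[\tau N+\sum_b\nu(W_b)\Big]=O\big(\xi D^{d+2+12d^2}\big)\|\nu\|=O\Big(\frac{\|\nu\|}{D}\Big)~.
\]
By Markov's inequality, $X\le\alpha\|\nu\|$ with probability at least $0.98$. The error bound now follows from~\eqref{eq:nu} and Lemma~\ref{lem:pre}.

\emph{Running time.} A node receives from its parent the $n\phat(W)$ sample points in its window. Computing $\bG$ and forming the children takes time $\tO\big(1+n\phat(W)\big)$. So does Algorithm~\ref{alg:cell}: it builds an arrangement of $\tO(1)$ hyperplanes in fixed dimension, and $\psi$ has a closed-form integral over each simplex of a triangulation. Every split node has a sample point in its window, so $N\le1+Dn\sum_b\phat(W_b)$. Lemma~\ref{lem:overlap}, whose proof does not use Assumption~\ref{as:main}, gives $\E\sum_b\phat(W_b)=O(J)$. The expected time is thus $\tO(n)$. To evaluate $\fhat$ we follow one path of the tree and locate the point among $\tO(1)$ pieces.

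\emph{Agnostic guarantee.} Let $c>2$. If $\opt\ge1/c$, then~\eqref{eq:agnostic} is trivial. Otherwise choose $\alpha<\min\{c-2,\frac12-\frac1c\}$ and a log-concave $f$ with $\tv(p,f)\le\opt+\ve\le\frac12-\alpha$. The triangle inequality gives $\tv(\fhat,p)\le(2+\alpha)\opt+O(\ve\ell^d)$, and we rescale $\ve$ as above.
\end{proof}

The sample size is optimal up to logarithmic factors even when $\opt=0$ \cite{kdr19}, and hence so is the running time. The factor is optimal as well, as we prove in Appendix~\ref{app:learning}.

\begin{proposition}
\label{prop:two}
For every $d\ge1$ and $c<2$ there is $\ve>0$ such that no estimator, with any fixed number of samples, satisfies~\eqref{eq:agnostic} for all $p$.
\end{proposition}

\section{Conclusions and future work}
In every fixed dimension, log-concave densities can be learned agnostically with any factor above $2$, from a nearly optimal number of samples, in nearly linear time. The algorithm never searches over the shapes of its cells. It reads them off local gradient outer product matrices, one rank-one update at a time.

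Several questions remain. The exponent of our logarithmic factors is polynomial in $d$ and has not been optimized, so the algorithm is not practical as stated. Its output is not log-concave, and we do not know how to make it so in nearly linear time. It would also be interesting to handle mixtures of log-concave densities. There the components may ask for different metrics at the same point, and Lemma~\ref{lem:short} no longer applies.

\appendix

\section{Robust choice of coordinates}
\label{app:pre}
Draw $\ell$ points from $p$. Any $d+1$ of them, $x_0,\dots,x_d$, define a matrix $\bB$ with columns $x_i-x_0$ and a parallelotope $x_0+\bB[-1,1]^d$. Among these parallelotopes, take one of least volume that contains at least half of the $\ell$ points. The new coordinates are $x\mapsto\bB^{-1}(x-x_0)$. By Cramer's rule, any finite set is contained in the parallelotope of its simplex of largest volume, so a candidate always exists.

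We use the relative deviation inequality of Vapnik and Chervonenkis~\cite[Theorem~5.1]{bbl05}. For a class of sets with growth function $\mathcal S$, with probability at least $0.99$, all its members $A$ satisfy
\begin{equation}
\label{eq:vc}
|\phat(A)-p(A)|\le2\sqrt{\max\{p(A),\phat(A)\}\,\frac{\ln\big(800\,\mathcal S(2n)\big)}{n}}~.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:pre}]
The class of simple sets is affine invariant and has $\ln\mathcal S(2n)=O(L\ln n)=O(L\ell)$. By~\eqref{eq:vc} and the AM--GM inequality, $|\phat(A)-p(A)|\le\ve p(A)+O\big(L\ell/(\ve n)\big)$. The last term is at most $\tau_0$, which proves (ii).

The procedure is affine equivariant, so for (i) we may suppose that $f$ has zero mean and identity covariance. Apply~\eqref{eq:vc} to parallelotopes and the $\ell$ additional points. With probability at least $0.99$, the frequency of every parallelotope is within $\alpha/2$ of its $p$-mass, and so within $\frac12-\frac\alpha2$ of its $f$-mass. By Chebyshev's inequality, a cube of side $O(1)$ has $f$-mass at least $1-\frac\alpha2$, and thus contains at least half of the points. The largest simplex on these points yields a candidate of volume $O(1)$.

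The chosen parallelotope therefore has $|\det\bB|=O(1)$ and $f$-mass at least $\alpha/2$. By (F2) its width in every direction is at least $\alpha/2$. Hence $\|\bB^{-1}\|=O(1)$, and then also $\|\bB\|=O(1)$. It meets $\sB(0,O(1))$ by Chebyshev's inequality, so $\|x_0\|=O(1)$. Condition (i) now follows from (F2).
\end{proof}

\section{Proofs from Section~\ref{sec:fixed}}
\label{app:fixed}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
Suppose that the node is flat, so $\sigma\le D^{-2}$. By~\eqref{eq:qF}, $|F(z_0)-m|\le\sigma m/2$ and $\|\nabla\ln F(z_0)\|\le1/D+2\sigma$. Concavity of $\ln F$ gives $F=O(m)$ on $W$. Since $f(x+Q)\le2^dF(x)$, the representation of $\partial_ik$ by cubes gives $\|\nabla F\|=O(m)$ on $W'$.

Let $z\in Z$ satisfy $F(z)\ge m/8$. Then $\|\nabla\ln F(z)\|\le1/D+8\sigma$ by~\eqref{eq:qF}, and the tangent inequality at $z$ gives $F(z)\ge F(z_0)e^{-1-8\sigma D}\ge m/4$. So $F$ takes no value in $[m/8,m/4)$ on $Z$. By following a segment, any point of $Z$ can be joined to $z_0$ by a chain in $Z$ with steps of length at most $3/D$. Along each step $F$ changes by $O(m/D)<m/8$. Hence $F\ge m/4$ on all of $Z$, and~\eqref{eq:qF} yields $\|\nabla\ln F(z)-\beta\|\le4\sigma$. The tangent inequalities at $z$ and at $z_0$ now give
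\[
\big|\ln F(z)-\ln F(z_0)-\beta\tp(z-z_0)\big|\le4\sigma D~.
\]
Together with $|\ln(F(z_0)/m)|\le\sigma$, this proves the third inequality.

The ratio $\rho=f/h$ is log-concave, and $F(z)/(m\psi(z))$ is a weighted average of $\rho$ over $\sB(z,r)$. Let $x$ be within distance $3r$ of $W^-$. The convex set $\{\rho>\rho(x)\}$ does not contain $x$, so $\rho\le\rho(x)$ on some open halfspace with $x$ on its boundary. Moving from $x$ a distance $r+1$ along the normal into this halfspace, we stay within $5r$ of $W^-$, hence in $W'$. So the halfspace contains $\sB(z,r)$ for some $z\in Z$, and $\rho(x)\ge F(z)/(m\psi(z))\ge e^{-5\sigma D}$.

Next let $x\in W^-$. The function $\Psi=\ln\rho+5\sigma D$ is concave and nonnegative on $\sB(x,3r)$. It is therefore at least $\Psi(x)/2$ on $\sB(x,3r/2)$, and this ball contains $\sB(z,r)$ for some $z\in Z$. Thus $\Psi(x)/2-5\sigma D\le5\sigma D$, that is, $\ln\rho(x)\le15\sigma D$. Since $h=O(m)$ on $W$, we get $|f-h|=O(Ds)$ on $W^-$. This implies the integral bound for flat nodes.

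If the node is not flat, then $m<D^2s$. For every $x\in W^-$ there is $z\in Z$ with $\sB(x,\frac14)\subseteq z+Q$, so $f\big(\sB(x,\frac14)\big)\le2^dF(z)\le2^d(m+\zeta)=O(D^2s)$. Covering $W^-$ with $O(D^d)$ such balls finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
Denote the right-hand side by $E$. By~\eqref{eq:nu}, $|\phat(A)-g(A)|\le E$ for every cube $A\subseteq W$. Since $\nabla(g*k)=(g*k)\beta'$, we obtain $\|\nabla q(z)-q(z)\beta'\|\le(r+1)E$ for all $z\in Z$. The projection onto $\sB(0,1/D)$ is nonexpansive and fixes $\beta'$, so taking $z=z_0$ gives $m\|\beta-\beta'\|\le(r+1)E$. As $q(z)\le m$, it follows that $\|w_z\|\le2(r+1)E$. Hence $\Delta=O(D^{3d/2})E\le E/(4\theta)$.
\end{proof}

We need one more lemma, in which $\osc_A\,\rho=\sup_A\rho-\inf_A\rho$.

\begin{lemma}[Oscillation bound]
\label{lem:osc}
Let $\rho$ be log-concave and bounded on a convex set $U$ of diameter at most $t'$. If $A_1,A_2,\ldots\subseteq U$ have disjoint interiors and are convex with diameter at most $t\le t'$, then
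\[
\sum_i\vol(A_i)\,\osc_{A_i}\rho=O\big(t\,t'^{\,d-1}\osc_U\,\rho\big)~.
\]
\end{lemma}
\begin{proof}
The number $\osc_{A_i}\rho$ is the length of the set of levels $\lambda$ for which $A_i$ meets both the convex set $U\cap\{\rho>\lambda\}$ and its complement. For a given $\lambda$, all such $A_i$ lie within distance $t$ of the boundary of that set. Apply (F3) and integrate over $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
The claim on the mass is clear. Algorithm~\ref{alg:cell} uses $O(\xi^{-d-2}\omega^{-2})$ hyperplanes, so it creates at most $\xi^{-8d^2}$ pieces. Each piece is the intersection of $C$ with at most $2d$ halfspaces per coordinate system, and is therefore simple. For any piece $A$ and any $c\ge0$,
\[
\int_A|\fhat-f|\le\big|\phat(A)-c\psi(A)\big|+\int_A|c\psi-f|\le|\phat(A)-f(A)|+2\int_A|f-c\psi|~.
\]
Summing over pieces and using~\eqref{eq:nu},
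\begin{equation}
\label{eq:bias}
\int_C|\fhat-f|\le\nu(C)+\xi\tau+2\,\bias\qquad\text{where}\qquad\bias=\sum_A\inf_{c\ge0}\int_A|f-c\psi|~.
\end{equation}
The term of $A$ in this sum is at most $f(A)$, and also at most $e\,\vol(A)\,\osc_A(f/\psi)$. Recall that $s=O\big(\Delta+\nu(W)+\tau\big)$.

\emph{Flat node.} By Lemma~\ref{lem:flat}, $\osc_C(f/\psi)=O(Ds)$. Because of the first grid, all pieces have diameter at most $\omega\sqrt d$. Lemma~\ref{lem:osc} gives $\bias=O(\omega D^ds)$, which is enough.

\emph{Other nodes.} Lemma~\ref{lem:flat} and~\eqref{eq:nu} show that $f(C)+\phat(C)=O(D^{d+2}s)$. Let $\chi=\int_C\min\{p,f\}$. Since $p+f=|p-f|+2\min\{p,f\}$, Assumption~\ref{as:main}(ii) gives
\[
\int_C|\fhat-f|\le\phat(C)+f(C)\le\nu(C)+2\chi+\tau_0~.
\]
This proves the theorem unless $\chi>\xi\big(f(C)+\phat(C)\big)+8\tau_0$, which we now assume. By~\eqref{eq:bias}, and since $\bias\le f(C)$ always holds, it suffices to show that $\bias=O\big(\xi f(C)\big)$ with probability at least $1-\xi$.

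Use coordinates in which the log-concave density $f1_C/f(C)$ has zero mean and identity covariance. Let $Q'$ be the cube $\big[-2\sqrt{d/\xi},2\sqrt{d/\xi}\,\big]^d$ and let $H$ be any slab of width $\xi/4$. By Chebyshev's inequality and (F2), each of $C\setminus Q'$ and $C\cap H$ has $f$-mass at most $\xi f(C)/4$. Hence $p\big((C\cap Q')\setminus H\big)\ge\chi/2$, and by Assumption~\ref{as:main}(ii)
\[
\phat\big((C\cap Q')\setminus H\big)\ge(1-\ve)\frac\chi2-\tau_0\ge\frac\chi4\ge\frac\xi4\,\phat(C)~.
\]
In each round, take $H$ centered on a hyperplane through the points drawn so far. We see that with probability at least $(\xi/4)^{d+1}$ all of $x_0,\dots,x_d$ lie in $Q'$, each at distance at least $\xi/8$ from the affine hull of its predecessors. This happens in at least one of the $\xi^{-d-2}$ rounds, except with probability at most $\exp(-4^{-d-1}/\xi)\le\xi$.

In such a round, the matrix $\bB$ with columns $x_i-x_0$ has $\|\bB\|=O(\xi^{-1/2})$ and $|\det\bB|\ge(\xi/8)^d$. Since $\|\bB^{-1}\|\le\|\bB\|^{d-1}/|\det\bB|$, the points of $Q'$ have coordinates of size $O(\xi^{-3d/2})<1/\omega$ in the corresponding system. So every piece that meets $Q'$ has diameter $O(\omega\xi^{-1/2})$ and lies in $U=C\cap2Q'$. By (F2), $f/\psi=O\big(f(C)\big)$ on $C$. Lemma~\ref{lem:osc} shows that these pieces contribute $O\big(\omega\xi^{-d/2}f(C)\big)=O\big(\xi f(C)\big)$ to the bias. The remaining pieces contribute at most $f(C\setminus Q')\le\xi f(C)/4$.
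\end{proof}

\section{Proofs from Section~\ref{sec:learning}}
\label{app:learning}

\begin{proof}[Proof of Lemma~\ref{lem:packing}]
We use the coordinates of the root. Let $\phi=-\ln f$, which is a closed convex function, and let $\phi^*$ be its conjugate. The gap
\[
\gamma(x,g)=\phi(x)+\phi^*(g)-g\tp x
\]
is nonnegative and convex in each argument. For each of the $O(\ell)$ powers of two $t\in[\ve^2,1]$, let
\[
\Gamma_t=\big\{(x,g):\ \|x\|\le\ell^2,\ \|g\|\le\ell^2t/\ve,\ \gamma(x,g)\le3t\big\}~,
\]
and define $\pi(A)=\sum_tt^{-d}\,\vol\big(\Gamma_t\cap(A\times\R^d)\big)$.

\emph{Total mass.} Any two points $(x,g)$ and $(x',g')$ of $\Gamma_t$ satisfy
\[
-(g-g')\tp(x-x')=\gamma(x,g)+\gamma(x',g')-\gamma(x,g')-\gamma(x',g)\le6t~.
\]
Change variables from $(x,g)$ to $(x,z)$, where $z=x+(\ve/t)g\in\sB(0,2\ell^2)$. For two points with the same $z$, the inequality reads $\|x-x'\|^2\le6\ve$. By Fubini's theorem, $\vol(\Gamma_t)=(t/\ve)^d\,O\big(\ell^{2d}\ve^{d/2}\big)$. Summing over $t$ gives the bound on $\|\pi\|$.

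\emph{Lower bound.} Let $\delta(y)<1$. Since $\delta(y)=\Omega(\ve/\ell)$, one of our values of $t$ lies in $(\delta(y)/2,\delta(y)]$. The point $y$ is interior to $K$, so $\phi$ has a subgradient $g_0$ there, and $\gamma(y,g_0)=0$. Consider the convex sets
\[
U=\{g:\ \gamma(y,g)\le t\}\qquad\text{and}\qquad V=\{v:\ (g-g')\tp v\le t\ \text{ for all }g,g'\in U\}~.
\]
For $g\in U$ and $x\in K$ we have $g\tp(x-y)\le\phi(x)-\phi(y)+t=O(\ell)$. As $K$ contains the ball of radius $\ve/\delta(y)$ around $y$, this gives $\|g\|\le\ell^2t/\ve$.

Fix $v\in V$. Every $g$ satisfies $(g-g_0)\tp v\le\max\{t,\gamma(y,g)\}$. For $g\in U$ this is the definition of $V$. If $t<\gamma(y,g)<\infty$, it holds because $g_0+\frac{t}{\gamma(y,g)}(g-g_0)\in U$ by convexity. Since $\phi=\phi^{**}$,
\[
\phi(y+v)=\phi(y)+\sup_g\big\{g\tp v-\gamma(y,g)\big\}\le\phi(y)+g_0\tp v+t~.
\]
Adding the same bound for $-v$ shows that $V\subseteq S_y$. It also shows that, for all $g\in U$,
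\[
\gamma(y+v,g)\le\gamma(y,g)+(g_0-g)\tp v+t\le3t~.
\]
With~\eqref{eq:range}, we conclude that $(y+\lambda V)\times U\subseteq\Gamma_t$.

Finally, $V$ is bounded, so $U$ is a convex body. By John's theorem there is a centered ellipsoid $\mathcal E$ such that a translate of $U$ lies between $\mathcal E$ and $d\,\mathcal E$. Then $V$ contains $\frac{t}{2d}$ times the polar of $\mathcal E$, and $\vol(U)\vol(V)=\Omega(t^d)$. Therefore $\pi(y+\lambda S_y)\ge t^{-d}\lambda^d\,\vol(V)\vol(U)=\Omega(\lambda^d)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:short}]
We use local coordinates, in which $a\tp v$ becomes $u\tp v$ and $\|v\|_{\bM}$ becomes $\|v\|$. At a reliable node $\zeta\le2r\theta\Delta$ and $s\le2\Delta$. We will prove that
\begin{equation}
\label{eq:goal}
|w_z\tp v|=O\big(D^3\Delta+\zeta\|v\|\big)\qquad\text{for all }z\in Z~.
\end{equation}
This suffices, because $\Delta^2(u\tp v)^2\le v\tp\bG v=\sum_z(w_z\tp v)^2$ then gives
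\[
|u\tp v|=O\big(D^{3d/2}\big)\big(D^3+\theta\|v\|\big)\le D^{2d+3}+\frac{\|v\|}{J}~.
\]

\emph{A bound valid at all reliable nodes.} Let $f(x)>0$ and $t\in(0,1)$. We use a change of variable, the log-concavity of $f$, and the inequality $k((1-t)x')\ge k(x')$:
\begin{align*}
F\big((1-t)z+tx\big)&=(1-t)^d\int f\big((1-t)x'+tx\big)\,k\big((1-t)(z-x')\big)\,dx'\\
&\ge(1-t)^d\Big(\frac{f(x)}{\sup f}\Big)^tF(z)~.
\end{align*}
Differentiating at $t=0$ yields $\nabla F(z)\tp(x-z)\ge-F(z)\big(d+\ln(\sup f/f(x))\big)$. Taking $x=y\pm v$ and using~\eqref{eq:range}, we get $|\nabla F(z)\tp v|\le O(\ell)F(z)+D\|\nabla F(z)\|$. By~\eqref{eq:qF},
\begin{equation}
\label{eq:crude}
|\nabla q(z)\tp v|\le O(\ell m+D\Delta)+\zeta\|v\|\qquad\text{for all }z\in Z~.
\end{equation}
The vector $q(z)\beta$ equals $\nabla q(z_0)$ times a number in $[0,1]$, so $|w_z\tp v|$ is at most twice the right-hand side. If the node is not flat, then $m<2D^2\Delta$ and~\eqref{eq:goal} follows.

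\emph{Flat node.} We first bound $\delta(y)$. By Lemma~\ref{lem:flat}, $f=\Omega(m)$ on $\sB(y,1)$. The convex set $\{\delta<\delta(y)\}$ does not contain $y$, so $\delta\ge\delta(y)$ on half of this ball. Hence $m\,\delta(y)=O\big(\nu(W)\big)=O(\Delta)$.

Let $c=\frac12\ln\big(f(y+v)/f(y-v)\big)$. As $v\in S_y$, we have $f(y\pm v)\ge f(y)e^{\pm c-\delta(y)}$. Log-concavity and the lower bound on $f/h$ in Lemma~\ref{lem:flat} give
\[
F\Big(y\pm\frac v2\Big)\ge\int k(x)\sqrt{f(y\pm v)\,f(y+2x)}\,dx\ge m\psi(y)\exp\Big(\frac{\pm c-\delta(y)}2-5\sigma D\Big)~.
\]
For $z\in Z$ write $g_z=\nabla\ln F(z)$. The tangent inequality at $z$ and Lemma~\ref{lem:flat} give
\[
F\Big(y\pm\frac v2\Big)\le F(z)\exp\Big(g_z\tp(y-z)\pm\frac{g_z\tp v}2\Big)\le m\psi(y)\exp\Big(9\sigma D\pm\frac{g_z\tp v}2\Big)~.
\]
Comparing the two displays, $|g_z\tp v-c|\le28\sigma D+\delta(y)$. Since $c$ does not depend on $z$,
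\begin{equation}
\label{eq:diff}
F(z)\,\big|(g_z-g_{z_0})\tp v\big|=O\big(m\sigma D+m\,\delta(y)\big)=O(D\Delta)~.
\end{equation}
Now decompose
\[
w_z=\Big(\nabla q(z)-\frac{q(z)}{m}\nabla q(z_0)\Big)+\frac{q(z)}m\,w_{z_0}~.
\]
On $Z$ we have $m/4\le F=O(m)$ and $\|\nabla F\|=O(m)$. So by~\eqref{eq:qF} the first term is within distance $O(\zeta)$ of $F(z)(g_z-g_{z_0})$. By~\eqref{eq:diff}, its product with $v$ is $O(D\Delta+\zeta\|v\|)$.

For the second term, $w_{z_0}=\lambda\nabla q(z_0)$ for some $\lambda\in[0,1]$. We may take $\lambda=0$ unless the projection defining $\beta$ is active, in which case $\|\nabla q(z_0)\|\ge m/D$. As $\|w_{z_0}\|\le\Delta$, in either case $\lambda\le D\Delta/m$. Then~\eqref{eq:crude} gives $|w_{z_0}\tp v|\le O(\ell D\Delta)+\zeta\|v\|$. This proves~\eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Fix $t\in(0,\frac14)$ with $2(1-2t)>c$. On $[0,1]^d$ let $u(x)=2x_1-1$, and divide the cube into $N$ strata of equal volume according to the value of $|u|$. Let $S$ be a random union of strata, each included independently with probability $2t$, and let $b$ be an independent uniform sign. Since $u$ integrates to zero on each stratum,
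\[
p_{b,S}=1+b\,u\,\big(t-\tfrac12 1_S\big)
\]
is a density. The density $1+btu$ is log-concave on the cube. As $N\to\infty$, the law of large numbers gives, in probability,
\[
\tv(p_{b,S},\,1+btu)\to\frac t4\qquad\text{and}\qquad\tv(p_{+,S},\,p_{-,S})\to t(1-2t)~.
\]
Fix any estimator and sample size $n$. With probability $1-o(1)$ the sample points fall in distinct strata. Let $S'$ be $S$ with the visited strata removed, so that $\tv(p_{b,S},p_{b,S'})\le n/N$. For either sign, $\E_S\,p_{b,S}(x)=1$ for all $x$. Hence, on this event, $b$ is still uniform given the sample and $S'$.

By the triangle inequality, the output is at distance at least $\frac12\tv(p_{+,S'},p_{-,S'})$ from one of these two densities. So with probability at least $\frac12-o(1)$, the error is at least $t(1-2t)/2-o(1)$, while $\opt\le t/4+o(1)$. For large $N$ this violates~\eqref{eq:agnostic} for some $p_{b,S}$, as soon as $\ve<\frac t4\big(2(1-2t)-c\big)$.
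\end{proof}

\end{document}
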